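# Zeroth-Order Optimization with Known and Hidden Ellipsoids: Minimax Query Complexity for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellipsoidal sampling aims to replace the ambient dimension $d$ in zeroth-order optimization by an effective dimension, such as the trace $d^*$ of a preconditioner $\Sigma$. This paper determines which effective dimension is the right one, and how much it costs not to know $\Sigma$. We consider convex functions that are Lipschitz in the seminorm defined by $\Sigma$ and are accessed through exact values.

For every spectrum and accuracy $\varepsilon$, we find the minimax number of queries in four models: the algorithm is randomized or deterministic, and the eigenvectors of $\Sigma$ are known or hidden. The bounds match up to powers of $\log(d^*/\varepsilon)$ and a constant factor in $\varepsilon$. All four upper bounds come from one cutting-plane method, COG-ES, whose variants for a hidden $\Sigma$ can be run without any problem parameters.

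For fixed trace, the worst-case complexity is $\tilde\Theta(\varepsilon^{-2})$ with both the preconditioner and randomization. For unconstrained problems it becomes $\tilde\Theta(\varepsilon^{-3})$, still independent of $d$, if either one is removed. It is linear in $d$ if both are removed, or if $\Sigma$ is hidden and the output must lie in the unit ball.

## 1 Introduction

We consider the convex problem
$$\min_{x\in X}f(x),\qquad |f(x)-f(y)|\le\|x-y\|_\Sigma\quad\text{for all }x,y\in\mathbb R^d. \tag{1}$$
Here $X$ is a compact convex subset of the unit ball, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\Sigma$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d\ge0$. The algorithm sees only exact values of $f$, as in the classical model of Nemirovski and Yudin [6].

The isotropic case $\Sigma=I$ is understood. Random finite differences [3, 4, 5] need $O(d/\varepsilon^2)$ values, and cutting-plane methods [7, 8] need $\tilde O(d^2)$. Kerger [9] and Zhang et al. [10] recently proved nearly matching lower bounds. Dorn et al. [11] transferred these to other geometries, where they report a gap in general. Low-dimensional structure has been exploited through random subspaces [12, 14] and, for smooth functions, through the trace of the Hessian [13].

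Sholokhov and Rogozin [1] added ellipsoidal sampling to the parameter-free method POEM [2]. They proposed $d^*=\operatorname{tr}\Sigma$ as the effective dimension and suggested obtaining $\Sigma$ from pilot samples. Their guarantee is $\tilde O((r^2\kappa+d^*)/\varepsilon^2)$, where $r$ is the rank of $\Sigma$ and $\kappa$ its condition number on its range. Their assumptions constrain $f$ only through that range, which corresponds to a projector in (1). Condition (1) also ties the eigenvalues to the objective, so we can ask how the spectrum governs the complexity and what the preconditioner is worth.

We answer both questions. In each model, the complexity is the number $k$ of subgradients that a first-order method needs, multiplied by one of four dimensions $p\le n\le m\le d$ defined in (2). Table 1 gives the correspondence. Three consequences stand out.

- **A known ellipsoid permits rates better than $d^*/\varepsilon^2$.** For $\lambda_j=j^{-2}$ the complexity is $\tilde\Theta(\varepsilon^{-4/3})$. Rescaled finite differences and cutting planes on the leading eigenspace both give $\varepsilon^{-2}$.
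- **A hidden ellipsoid still removes $d$ from unconstrained problems.** For the same spectrum, an algorithm that is told nothing about $\Sigma$ needs $\tilde\Theta(\varepsilon^{-5/3})$ values.
- **Pilot sampling cannot remove $d$ from constrained problems.** With a hidden subspace of rank $r$, a feasible solution costs $\tilde\Theta(d\min\{r,\varepsilon^{-2}\})$ values in total.

The lower bound for randomized algorithms that know $\Sigma$ follows from [11, Theorem 3.3], and we include a short proof. To our knowledge, the matching algorithm and the characterizations of the other three models are new for general spectra.

Section 2 fixes the setting, Section 3 describes the algorithm, and Section 4 states the results. Sections 5 and 6 give consequences and examples, and Section 7 concludes. The main proofs are in the appendices.

Several ingredients come from earlier work. Cutting at the barycenter of a log-concave prior appears in [16], Gaussian comparison under a margin in [17], and determinant potentials in [18]. Our treatment of constraints follows the distance penalty of [19]. The gradient routines adapt the perturbed finite differences of [8] and lexicographic differentiation [20]. First-order methods for mismatched geometries are studied in [15].

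Our lower bounds use maxima of linear forms, as in [9, 10]. Keeping one convex uncertainty set per form, measuring its mean width, and bounding posterior means are ideas from that line of work. We add constructions in which the leading eigenvalues set the number of forms and the rest of the spectrum sets the cost of learning each one.

**Table 1.** Number of function values needed for accuracy $\varepsilon$, up to logarithms. The last column assumes $d\ge1/\varepsilon$.

| Algorithm | Needs $\Sigma$ | Randomized | Queries | For $\lambda_j=j^{-2}$ |
|---|---|---|---|---|
| Shamir [5], POEM [2] | No | Yes | $d/\varepsilon^2$ | $d\varepsilon^{-2}$ |
| Shamir [5] in the variable $\Sigma^{1/2}x$ | Yes | Yes | $d^*/\varepsilon^2$ | $\varepsilon^{-2}$ |
| Protasov [7] on the leading eigenspace | Yes | No | $n^2$ | $\varepsilon^{-2}$ |
| POEM-ES [1] | Yes | Yes | $(r^2\kappa+d^*)/\varepsilon^2$ | $\ge d^2\varepsilon^{-2}$ |
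| **COG-ES**, ellipsoidal sampling | Yes | Yes | $kp$ | $\varepsilon^{-4/3}$ |
| **COG-ES**, bisection | Yes | No | $kn$ | $\varepsilon^{-5/3}$ |
| **COG-ES**, embedding (unconstrained) | No | Yes | $km$ | $\varepsilon^{-5/3}$ |
| **COG-ES**, bisection | No | No | $kd$ | $d\varepsilon^{-2/3}$ |

*Note.* Each of the last four rows has a matching lower bound. The methods of [1, 2, 5] also handle a stochastic two-point oracle. Our lower bounds apply to that oracle, but our upper bounds require exact values.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb B^d$ for the Euclidean unit ball, $Z$ for a standard Gaussian vector, and $c,C$ for positive universal constants. We set $\lambda_j=0$ for $j>d$. For $0<\varepsilon\le1$, define
$$
\begin{aligned}
k(\varepsilon)&=\max\{j:\lambda_j\ge j\varepsilon^2\}, &
n(\varepsilon)&=\max\{j:\lambda_j\ge\varepsilon^2\},\\
p(\varepsilon)&=\sum_{j\le n(\varepsilon)}\min\Big\{1,\frac{\lambda_j}{k(\varepsilon)\varepsilon^2}\Big\}, &
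m(\varepsilon)&=\sum_{j\le d}\min\Big\{1,\frac{\lambda_j}{\varepsilon^2}\Big\}.
\end{aligned}\tag{2}
$$
The definitions give
$$k\le p\le n\le m\le d,\qquad d^*\le m\le d^*/\varepsilon^2,\qquad k\le\min\{\sqrt{d^*}/\varepsilon,\ \varepsilon^{-2}\}. \tag{3}$$
The quantities $k,n,m$ and $kp$ are nonincreasing in $\varepsilon$. For $a\ge1$ we have $m(\varepsilon/a)\le a^2m(\varepsilon)$, and $k(\varepsilon/a)\le2a^2k(\varepsilon)$ because $\lambda_{k+1}<(k+1)\varepsilon^2$.

We put $\ell=\log(2d^*/\varepsilon)$. In our results, tildes hide powers of $\ell$ unless stated otherwise.

### 2.2 Problem Setting and Assumptions

**Assumption 1 (Domain).** The set $X\subseteq\mathbb B^d$ is nonempty, closed, convex and known.

**Assumption 2 (Ellipsoidal Lipschitz Continuity).** The objective belongs to $\mathcal F(\Sigma)$, the class of convex functions on $\mathbb R^d$ that satisfy the inequality in (1).

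**Assumption 3 (Exact Oracle).** A query at any $x\in\mathbb R^d$ returns $f(x)$. Queries and outputs are measurable functions of the earlier answers and a random seed.

A radius $D$ and a Lipschitz constant $L$ are handled by replacing $\varepsilon$ with $\varepsilon/(LD)$.

**Definition 1 (Minimax Complexity).** Fix the spectrum and an output radius $\rho\in[1,\infty]$. An output $\hat x$ is *successful* if
$$\|\hat x\|\le\rho\qquad\text{and}\qquad f(\hat x)\le\min_{\mathbb B^d}f+\varepsilon .$$
The complexities $T^{\rm known}_{\rm det}(\varepsilon)$ and $T^{\rm known}_{\rm rand}(\varepsilon)$ are the least query budgets that guarantee success on every $f\in\mathcal F(\Sigma)$, deterministically or with probability at least $2/3$. The complexities $T^{\rm hidden}_{\rm det}(\varepsilon)$ and $T^{\rm hidden}_{\rm rand}(\varepsilon)$ are defined likewise for the union of $\mathcal F(U\Sigma U^\top)$ over all orthogonal $U$.

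The case $\rho=1$ is minimization over the ball. The case $\rho=\infty$ covers unconstrained minimization with a minimizer in the ball.

### 2.3 Standard Tools

**(F1)** Under a log-concave density, every halfspace containing the barycenter has probability at least $1/e$ [21].

**(F2)** A standard Gaussian vector conditioned on a convex set of probability $\omega>0$ has covariance at most $I$ [22]. By Jensen's inequality for the moment generating function, its mean has squared norm at most $2\log(1/\omega)$.

**(F3)** Let $w(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\langle Z,x\rangle$. If $\mathcal K$ is bounded and has volume at least $1$ in an affine subspace of dimension $D$, then $w(\mathcal K)\ge cD$. This is Urysohn's inequality [23].

**(F4)** Let $S$ have $q$ columns and independent $\mathcal N(0,1/q)$ entries. For $\Lambda\succeq0$,
$$\mathbb E\|\Lambda^{1/2}S\|\le\|\Lambda\|^{1/2}+\sqrt{\operatorname{tr}\Lambda/q}.$$
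If $S$ has $n\le q-2$ rows, then $\mathbb E(SS^\top)^{-1}=\frac{q}{q-n-1}I$ [24].

**(F5)** We use two cases of Bernstein's inequality [25]. For independent uniform sign vectors $u_i$ and $1\le b\le q$, with probability at least $1-2e^{-b}$,
$$\Big|\frac1q\sum_{i\le q}\langle a,u_i\rangle\langle h,u_i\rangle-\langle a,h\rangle\Big|\le C\|a\|\|h\|\sqrt{b/q}.$$
For weights $\gamma_j\in[0,1]$ with sum $\theta$, we have $\Pr(|\sum_j\gamma_jZ_j^2-\theta|>\theta/4)\le2e^{-c\theta}$.

## 3 COG-ES: Center of Gravity with Ellipsoidal Sampling

The method cuts through the center of gravity of a Gaussian measure, so that the number of cuts depends on $k$ and not on $d$. To stay feasible, it projects in a metric $M$ learned from earlier gradient estimates. The constant $C_0$ below is sufficiently large and universal.

**Algorithm 1 (COG-ES).**

*Input:* $X$, an accuracy $\varepsilon$, an integer $K\ge1$, and a routine Grad.

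1. Set $N=\lceil C_0K\log(2K/\varepsilon)\rceil$, $\alpha=16K\varepsilon^2$, $M=\alpha I$, $V=\mathbb R^d$ and $\pi=\mathcal N(0,8I/N)$.
2. Repeat $2N$ times:
   - Let $x$ be the barycenter of $\pi$ restricted to $V$, and let $z=\arg\min_{y\in X}\|y-x\|_M$.
   - Query $f(z)$ and compute $\tilde g=\mathrm{Grad}(z)$.
   - If $\|\tilde g\|_{M^{-1}}>1$, *update* $M\leftarrow M+\tilde g\tilde g^\top$.
   - Otherwise *cut*: $V\leftarrow V\cap\{y:\langle v,y-x\rangle\le0\}$, where $v=\tilde g+M(x-z)/\|x-z\|_M$ and $0/0=0$.
3. Output the point $z$ with the smallest value.

We use it in three ways.

**Bisection.** Grad finds all coordinates of one subgradient by nested one-dimensional searches (Appendix A.3). This routine is deterministic and needs only a bound on $d^*$.

**Ellipsoidal sampling.** If $\Sigma$ is known, we diagonalize it and discard the coordinates beyond $n$. Each call draws $z'=z+\tau\Sigma^{-1/2}Z$ and independent uniform sign vectors $u_1,\dots,u_q$ supported on coordinates $k+1,\dots,n$. It returns
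$$\tilde g=\Sigma^{1/2}\Big(\sum_{j\le k}\Delta(e_j)e_j+\frac1q\sum_{i\le q}\Delta(u_i)u_i\Big),\qquad \Delta(u)=\frac{f(z'+\mu\Sigma^{-1/2}u)-f(z')}{\mu}. \tag{4}$$
The leading $k$ coordinates are measured individually and the rest are sampled. The perturbations use $\Sigma^{-1/2}$, whereas those of [1] use $\Sigma^{1/2}$.

**Embedding.** If $\Sigma$ is hidden and the output may leave the ball, we restrict $f$ to the range of a Gaussian matrix with $O(m)$ columns and use bisection there.

## 4 Theoretical Analysis

### 4.1 Key Lemmas for the Upper Bounds

Lemmas 1–7 are proved in Appendix A. The first bounds the number of cuts that can all keep a fixed point with a margin.

**Lemma 1 (Number of Cuts).** Let $\pi=\mathcal N(0,8I/N)$ and $V_1=\mathbb R^d$. For $t\le N$, let $x_t$ be the barycenter of $\pi$ on $V_t$, and let $V_{t+1}=V_t\cap\{y:\langle v_t,y-x_t\rangle\le0\}$ with $v_t\ne0$. Suppose that $\|x_\star\|\le1$, $M\succeq\alpha I\succ0$, $\gamma>0$, and
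$$\langle v_t,x_t-x_\star\rangle\ge\gamma\|v_t\|_{M^{-1}}\quad(t\le N),\qquad N\ge16\alpha\gamma^{-2}\log(2N).$$
Then $N\le3\log\det(M/\alpha)+5$.

Fix a minimizer $x_\star$ of $f$ on $X$ and an orthogonal projector $P$ of rank at most $K$. The algorithm need not know $P$. Call an estimate $\tilde g$ at $z$ *admissible* if
$$f(z)-f(x_\star)\le\langle\tilde g,z-x_\star\rangle+\varepsilon/2,\qquad\|P\tilde g\|\le2,\qquad\|(I-P)\tilde g\|\le2\sqrt K\varepsilon. \tag{5}$$

**Lemma 2 (Convergence with Admissible Estimates).** If every estimate in a run of Algorithm 1 is admissible, its output satisfies $f(z)\le f(x_\star)+\varepsilon$.

Condition (5) asks for accuracy $\varepsilon$ in only one direction, and allows an error of order $\sqrt K\varepsilon$ in norm. This is why sampling can be cheaper than computing a subgradient.

**Lemma 3 (Bisection).** Suppose $f\in\mathcal F(\Sigma)$, $\|\Sigma\|\le1$, $\lambda_K(\Sigma)\le K\varepsilon^2$ and $\operatorname{tr}\Sigma\le\bar d$, where $\bar d\ge1$. A deterministic routine given only $\varepsilon$ and $\bar d$ returns admissible estimates, using $O(d\log(2\bar d/\varepsilon))$ queries for each.

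**Lemma 4 (Ellipsoidal Sampling).** Suppose $d=n(\varepsilon)$ and let $K=k+1$. Take
$$q=\lceil Cp\ell\rceil,\qquad\tau=\frac{\varepsilon}{10^3N\sqrt n},\qquad\mu=\frac{\tau\varepsilon}{10^3Nn^{3/2}}.$$
With probability at least $0.9$, all $2N$ estimates (4) are admissible.

An embedding must retain a good solution and also preserve the decay of the spectrum. The next lemma gives both.

**Lemma 5 (Embedding).** Let $\|x_\star\|\le1$, $\lambda_K\le K\varepsilon^2$ and $q\ge4m$. Let $S\in\mathbb R^{d\times q}$ have independent $\mathcal N(0,1/q)$ entries, and put $\tilde\Sigma=S^\top\Sigma S/36^2$. With probability at least $2/3$, all of the following hold:

1. Some $y_\star$ with $\|y_\star\|\le6$ satisfies $\|Sy_\star-x_\star\|_\Sigma\le6\varepsilon$.
2. $\|\tilde\Sigma\|\le1$, $\lambda_K(\tilde\Sigma)\le K\varepsilon^2$ and $\operatorname{tr}\tilde\Sigma\le d^*$.
3. $\|S\|\le18(1+\sqrt{d/q})$.

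### 4.2 Key Lemmas for the Lower Bounds

One family of functions serves for all the randomized lower bounds.

**Lemma 6 (Randomized Algorithms).** There is a universal $C_1\ge1$ with the following property. Let $s\ge1$ be an integer, $0\preceq\Gamma\preceq I$ and $\theta=\operatorname{tr}\Gamma\ge C_1s$. For independent standard Gaussian vectors $a_1,\dots,a_s$, define
$$\psi(x)=2\sqrt{s/\theta}\,\max_{i\le s}\langle a_i,\Gamma^{1/2}x\rangle .$$
Suppose an algorithm makes $T\le s\theta/(C_1\log 2s)$ queries to $\psi$ and outputs $\hat x\in\mathbb R^d$. With probability at least $0.8$, all of the following hold:

1. $\psi\in\mathcal F(16s\Pi)$ for an orthogonal projector $\Pi$ of rank $s$ whose range lies in that of $\Gamma$.
2. $\min_{\mathbb B^d}\psi\le-1$.
3. $\psi(\hat x)\ge-\frac14\|\hat x\|_\Gamma$.

Against a deterministic algorithm, the unobserved parts of the forms can be aligned after the run. Their average then has constant length, where independent forms would give length about $s^{-1/2}$.

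**Lemma 7 (Deterministic Algorithms).** There is a universal $c_2>0$ with the following property. For integers $r\ge s\ge4$ and $(y,z)\in\mathbb R^s\times\mathbb R^r$, let
$$F_b(y,z)=\max_{i\le s}\big\{\langle b_i,z\rangle+\sqrt s\,(y_i-\bar y)\big\},\qquad\bar y=\frac1s\sum_iy_i .$$
For every deterministic algorithm with $1\le T\le sr/(8\log2s)$ queries, there are $b_1,\dots,b_s\in\mathbb B^r$ such that $F_b\ge0$ at its output, while $\min_{\mathbb B^{s+r}}F_b\le-c_2$.

### 4.3 Main Results

**Theorem 1 (Minimax Complexity for Every Spectrum).** Assign a function $Q(\varepsilon)$ to each model as follows.

| | Randomized | Deterministic |
|---|---|---|
| Known $\Sigma$ | $kp$ | $kn$ |
| Hidden $\Sigma$ | $k\,(m+d/\rho^2)$ | $kd$ |

There is a universal $C$ such that, for every $d$, every spectrum, every $\rho\in[1,\infty]$ and every $\varepsilon\le1/C$, the complexity $T(\varepsilon)$ of each model satisfies
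$$\boxed{\ \frac{Q(C\varepsilon)}{C\ell^2}\ \le\ T(\varepsilon)\ \le\ C\ell^2\,Q(\varepsilon/C).\ }$$
The upper bounds $kp$, $kn$ and $kd$ hold for every $X$ in Assumption 1, with output in $X$.

The lower bounds for a hidden $\Sigma$ allow the algorithm to know the spectrum. The upper bounds can be attained without that knowledge.

**Theorem 2 (Parameter-Free Versions).** There are a randomized procedure given only a point $x_0$, and a deterministic procedure given only $x_0$ and a closed convex set $X\ni x_0$, with the following properties. Let $f/L\in\mathcal F(\Sigma)$, $\|x_\star-x_0\|\le D$ and $0<\varepsilon\le1$.

1. After $\tilde O(km)$ queries, the first procedure has found a point of value at most $f(x_\star)+\varepsilon LD$, with probability at least $2/3$.
2. If $x_\star\in X$, then after $\tilde O(kd)$ queries the second has found such a point in $X$.

Here $\tilde O$ hides a polynomial in $\ell$, $|\log L|$ and $|\log D|$.

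Both theorems are proved in Appendix B.

## 5 Structural Consequences for the Preconditioner

### 5.1 The Trace as an Effective Dimension

**Corollary 1.** Let $d^*\ge2$, $\varepsilon\le c$ and $d\ge d^*/\varepsilon^2$. In the worst case over spectra of trace at most $d^*$, and with $\rho=\infty$,
$$T^{\rm known}_{\rm rand}=\tilde\Theta\Big(\frac{d^*}{\varepsilon^2}\Big),\qquad T^{\rm known}_{\rm det},\ T^{\rm hidden}_{\rm rand}=\tilde\Theta\Big(\min\Big\{\frac{(d^*)^{3/2}}{\varepsilon^3},\ \frac{d^*}{\varepsilon^4}\Big\}\Big).$$

*Proof.* The upper bounds follow from (3) and $kp\le d^*/\varepsilon^2$. For the lower bounds, put $\delta=C\varepsilon$ and $s=\lfloor\min\{\sqrt{d^*}/(2\delta),\delta^{-2}\}\rfloor$. Take $\lambda_1=1$ and $\lambda_2=\dots=\lambda_s=s\delta^2$, followed by $\lfloor d^*/(4\delta^2)\rfloor$ eigenvalues $\delta^2$ and then zeros. The trace is at most $d^*$. At accuracy $\delta$ we have $k\ge s$ and $\min\{kp,m\}\ge n\ge d^*/(4\delta^2)$. Apply Theorem 1. ∎

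Thus the trace controls unconstrained optimization even when nothing else is known about $\Sigma$, but the optimal power of $\varepsilon$ changes.

### 5.2 The Cost of Pilot Sampling

If $\Sigma$ is a projector of rank $r$, then $k=\min\{r,\lfloor\varepsilon^{-2}\rfloor\}$ and $p=n=m=r$. Theorem 1 gives the following.

**Corollary 2.** Let $\varepsilon\le c$, and consider convex $1$-Lipschitz functions whose subgradients lie in an unknown subspace of dimension $r$. The randomized complexity is $\tilde\Theta(r\min\{r,\varepsilon^{-2}\})$ for $\rho=\infty$ and $\tilde\Theta(d\min\{r,\varepsilon^{-2}\})$ for $\rho=1$.

The second bound counts all queries, including those spent estimating a preconditioner. For $r\ge\varepsilon^{-2}$, no pilot stage followed by an optimizer improves the isotropic worst-case bound $d/\varepsilon^2$ on the ball by more than logarithms. In unconstrained problems the embedding avoids this cost by returning a point of large norm. The term $kd/\rho^2$ in Theorem 1 shows that this trade-off is necessary.

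## 6 Examples

Let $\lambda_j=j^{-a}$ for fixed $a>0$, and let $d\ge\varepsilon^{-2/a}$. Then $k\asymp\varepsilon^{-2/(a+1)}$ and $n\asymp\varepsilon^{-2/a}$. Evaluating the sums in (2) gives these complexities for $\rho=\infty$, up to logarithms.

| Model | $a<1$ | $a>1$ |
|---|---|---|
| Known, randomized | $\varepsilon^{-2/a}$ | $\varepsilon^{-4/(a+1)}$ |
| Known, deterministic | $\varepsilon^{-2/a-2/(a+1)}$ | $\varepsilon^{-2/a-2/(a+1)}$ |
| Hidden, randomized | $d^{1-a}\varepsilon^{-2-2/(a+1)}$ | $\varepsilon^{-2/a-2/(a+1)}$ |
| Hidden, deterministic | $d\,\varepsilon^{-2/(a+1)}$ | $d\,\varepsilon^{-2/(a+1)}$ |

For $\Sigma=I$, the four models agree up to logarithms. For these spectra, randomization gives a polynomial gain even though the oracle is noiseless and the geometry is known.

## 7 Conclusion

We determined the exact-value complexity of convex optimization under every ellipsoidal Lipschitz condition, with and without knowledge of the ellipsoid and with and without randomization.

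The results concern query counts. The analysis uses exact barycenters, and bisection takes exponentially small steps, so we make no claim about running time or practical performance. The logarithmic factors remain open, as does a matching characterization for each non-ellipsoidal domain.

## A Proofs of the Key Lemmas

### A.1 Proof of Lemma 1

Let $\pi_\star=\mathcal N(x_\star,(8\alpha/N)M^{-1})$. For $y\sim\pi_\star$, the variable $\langle v_t,y-x_t\rangle$ has mean at most $-\gamma\|v_t\|_{M^{-1}}$ and variance $(8\alpha/N)\|v_t\|_{M^{-1}}^2$. It is therefore positive with probability at most $e^{-N\gamma^2/(16\alpha)}\le1/(2N)$. Hence $\pi_\star(V_{N+1})\ge1/2$.

By (F1), $\pi(V_{N+1})\le(1-1/e)^N\le e^{-0.4586N}$. Data processing gives the first inequality below. The formula for the divergence between Gaussians, with $\alpha M^{-1}\preceq I$, gives the second:
$$0.2293N-\log2\ \le\ \mathrm{KL}(\pi_\star\|\pi)\ \le\ \frac N{16}+\frac12\log\det(M/\alpha).$$
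Rearranging proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $U$ be the number of updates and $\bar M$ the final metric. Each update at least doubles the determinant. By Fischer's inequality, $\det(\bar M/\alpha)$ is at most the product of the determinants of its blocks on the ranges of $P$ and $I-P$. Apply the arithmetic–geometric mean inequality to the first block and $\log\det(I+H)\le\operatorname{tr}H$ to the second. With (5) this gives
$$U\log2\le\log\det(\bar M/\alpha)\le K\log\Big(1+\frac{4U}{K\alpha}\Big)+\frac U4 .$$
Thus $u=U/K$ satisfies $0.44u\le\log(1+u)+2\log(1/\varepsilon)$. Consequently both $U$ and $\log\det(\bar M/\alpha)$ are at most $CK\log(2/\varepsilon)$, with $C$ independent of $C_0$. For large $C_0$ we have $U\le N$, so at least $N$ cuts occur.

Suppose that every $z$ has $f(z)>f(x_\star)+\varepsilon$. At a cut, write $\nu=M(x-z)/\|x-z\|_M$. Then

- $\langle\tilde g,z-x_\star\rangle\ge\varepsilon/2$, by (5);
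- $\langle\nu,z-x_\star\rangle\ge0$, because $z$ is the projection of $x$ onto $X$;
- $\langle\tilde g+\nu,x-z\rangle\ge0$, because $\|\tilde g\|_{M^{-1}}\le1$.

Adding these gives $\langle v,x-x_\star\rangle\ge\varepsilon/2$, so $v\neq0$. Also $\|v\|_{\bar M^{-1}}\le\|v\|_{M^{-1}}\le2$.

Apply Lemma 1 to the first $N$ cuts, with $\bar M$ and $\gamma=\varepsilon/4$. Its condition $N\ge4096K\log(2N)$ holds for large $C_0$. Its conclusion $N\le3CK\log(2/\varepsilon)+5$ fails for large $C_0$, a contradiction. ∎

### A.3 Proof of Lemma 3

Put $\delta=\varepsilon/8$, $\eta=\delta/(4\sqrt d)$ and $b=\lceil\log_2(4\sqrt{\bar d}/\delta)\rceil$. A *bracket* in direction $e_j$ consists of three points $y-he_j,\ y,\ y+he_j$. Its left and right difference quotients satisfy $a^-\le a^+$, and its *gap* $a^+-a^-$ is at most $2\sqrt{\Sigma_{jj}}$.

Querying the two midpoints produces four slopes $s_1\le\dots\le s_4$ and three brackets of step $h/2$. The old gap equals
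$$\tfrac12(s_2-s_1)+(s_3-s_2)+\tfrac12(s_4-s_3).$$
So one of the new brackets has at most half the old gap.

Start from $y_0=z$ and $H_1=\delta/2$. For $j=1,\dots,d$, take the bracket in direction $e_j$ with center $y_{j-1}$ and step $H_j$, and halve its gap $b$ times. Call the resulting center $y_j$, the step $h_j$, and the quotients $a_j^\pm$. Set $\tilde g_j=a_j^+$ and $H_{j+1}=\eta h_j/2$. In total this takes at most $d(2b+3)$ queries.

The center moves by at most $H_j$ in stage $j$. Hence $\|y_d-y_j\|\le\eta h_j$ for $j\ge1$, and $\|y_d-z\|\le\delta$. Take any $g\in\partial f(y_d)$. By convexity and the Euclidean Lipschitz bound,
$$g_j\le\frac{f(y_d+h_je_j)-f(y_d)}{h_j}\le a_j^++2\eta,$$
and similarly $g_j\ge a_j^--2\eta$. Therefore $\|\tilde g-g\|\le2^{1-b}\sqrt{\bar d}+2\eta\sqrt d\le\delta$. Since $\|z-x_\star\|\le2$,
$$f(x_\star)\ge f(y_d)+\langle g,x_\star-y_d\rangle\ge f(z)+\langle\tilde g,x_\star-z\rangle-4\delta .$$
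Finally, let $P$ project onto the leading $\min\{K-1,d\}$ eigenvectors of $\Sigma$. Then $\|Pg\|\le1$ and $\|(I-P)g\|\le\sqrt K\varepsilon$, which gives the remaining conditions in (5). ∎

### A.4 Proof of Lemma 4

Condition on the past, and let $P$ project onto the first $k$ coordinates. The function $\phi(y)=f(\Sigma^{-1/2}y)$ is convex and $1$-Lipschitz. Almost surely $h=\nabla\phi(\Sigma^{1/2}z+\tau Z)$ exists. It has norm at most $1$ and is independent of the $u_i$. Write
$$\Sigma^{-1/2}\tilde g=h+\xi+\zeta,\qquad \xi=\frac1q\sum_i\langle h,u_i\rangle u_i-(I-P)h,$$
where $\zeta$ collects the finite-difference errors.

*Finite-difference error.* Convexity gives $\Delta(u)-\langle h,u\rangle\ge0$. The smoothed function $\mathbb E\phi(\cdot+\tau Z)$ has a $1/\tau$-Lipschitz gradient, by Gaussian integration by parts. So this nonnegative error has mean at most $\mu\|u\|^2/(2\tau)$, and $\mathbb E\|\zeta\|\le n^{3/2}\mu/\tau$. By Markov's inequality,
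$$2\tau\|Z\|+2\|\zeta\|\le\varepsilon/4 \tag{6}$$
except with probability $0.016/N$.

*Sampling error.* Put $a=\Sigma^{1/2}(z-x_\star)$, so that $\|a\|\le2$ and $\|(I-P)a\|\le2\sqrt K\varepsilon$. Apply (F5) to $(I-P)a$ and to each $e_j$ with $j>k$, taking $b=\log(100N(n+1))=O(\ell)$. Choose the constant in $q$ so that the factor $C\sqrt{b/q}$ in (F5) is at most $1/(12\sqrt p)$. We have $K\le2p$ and $\sum_{j>k}\lambda_j\le K\varepsilon^2p$. Hence, except with probability $0.02/N$,
$$|\langle\xi,a\rangle|\le\varepsilon/4,\qquad\|\Sigma^{1/2}\xi\|\le\sqrt K\varepsilon/12. \tag{7}$$

Under (6) and (7),
$$f(z)-f(x_\star)\le\langle h,a\rangle+2\tau\|Z\|\le\langle\tilde g,z-x_\star\rangle+\varepsilon/2 .$$
Moreover $\|P\tilde g\|\le1+\|\zeta\|\le2$ and $\|(I-P)\tilde g\|\le\sqrt K\varepsilon(1+\|\zeta\|+1/12)\le2\sqrt K\varepsilon$. A union bound over the $2N$ calls completes the proof. ∎

### A.5 Proof of Lemma 5

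By rotation invariance, take $\Sigma$ diagonal. Split $S$, $\Sigma$ and $x_\star$ into the first $n$ coordinates and the rest, marked by subscripts 1 and 2. Put $y_\star=S_1^\top(S_1S_1^\top)^{-1}x_{\star,1}$.

Since $q\ge2n+2$, (F4) gives $\mathbb E\|y_\star\|^2\le2$. The matrix $S_2$ is independent of $y_\star$, and $\operatorname{tr}\Sigma_2\le m\varepsilon^2$. Therefore
$$\mathbb E\|Sy_\star-x_\star\|_\Sigma^2\le2\operatorname{tr}\Sigma_2/q+\varepsilon^2\le2\varepsilon^2 .$$

Let $\Lambda$ be $\Sigma$ with its first $K-1$ eigenvalues set to zero. Then $\|\Lambda\|\le K\varepsilon^2$ and $\operatorname{tr}\Lambda\le K\varepsilon^2m$. By Weyl's inequality and (F4),
$$\mathbb E\,\lambda_K(S^\top\Sigma S)^{1/2}\le\mathbb E\|\Lambda^{1/2}S\|\le2\sqrt K\varepsilon .$$
Likewise $\mathbb E\|\Sigma^{1/2}S\|\le2$, $\mathbb E\|S\|\le1+\sqrt{d/q}$ and $\mathbb E\operatorname{tr}(S^\top\Sigma S)=d^*$. Each of these six variables exceeds $18$ times the stated bound with probability at most $1/18$. ∎

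### A.6 Simulated Runs

Both lower bounds use a maximum of $s$ linear pieces, where piece $i$ depends affinely on row $a_i$ of a matrix $A$. Fix a deterministic algorithm with $T$ queries. Let $W\in[s]^T$ list the smallest maximizing index at each query.

For a fixed $\sigma\in[s]^T$, the *$\sigma$-run* answers query $t$ with the value of piece $\sigma_t$, whether or not it is maximal. Let $Y_\sigma$ be its vector of answers. We use two properties.

**(P1)** Each answer in the $\sigma$-run reveals one linear functional of one row, chosen from the earlier answers. Suppose $A$ is standard Gaussian on a linear space of matrices. Given $Y_\sigma$, it is then standard Gaussian on an affine subspace of codimension at most $T$, centered at the point $A_\sigma$ of that subspace nearest the origin. By Gram–Schmidt, $\|A_\sigma\|_F^2$ is a sum of $T$ terms, each conditionally zero or the square of a standard normal.

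**(P2)** By induction on $t$, we have $W=\sigma$ exactly when $\sigma_t$ is the smallest maximizing index at every query of the $\sigma$-run. In that case the true run and the $\sigma$-run coincide. Once the answers $y$ are fixed, so are the queries. The conditions $W=\sigma$ and $Y_\sigma=y$ then compare individual pieces with the numbers $y_t$. The matrices satisfying them therefore form a product of convex sets, one for each row.

### A.7 Proof of Lemma 6

*Claims 1 and 2.* Let $B=A\Gamma^{1/2}/\sqrt\theta$. Apply (F5) to $\|B^\top v\|^2$ on a $1/4$-net of the sphere of $\mathbb R^s$ with at most $9^s$ points. This gives $\|BB^\top-I\|\le1/2$ except with probability $2\cdot9^se^{-c\theta}$, which is at most $0.1$ for large $C_1$.

On that event the singular values of $B$ lie in $[1/2,2]$. Claim 1 follows, with $\Pi$ the projector onto the row space of $B$. Also $Bx=-\mathbf 1/(2\sqrt s)$ has a solution of norm at most $1$, which proves claim 2.

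*Claim 3.* Fix the seed, and let $\mathcal H$ consist of $W$ and the answers. Put $\omega_\sigma=\Pr(W=\sigma\mid Y_\sigma)$. On the event $W=\sigma$, the law of $A$ given $\mathcal H$ is the Gaussian of (P1), restricted to a product of convex sets of probability $\omega_\sigma$. In particular, the rows are independent given $\mathcal H$. By (F2), the conditional covariance of $A$ is at most $I$, and
$$\|\mathbb E[A\mid\mathcal H]\|_F^2\le\|A_W\|_F^2+2\log(1/\omega_W).$$

For each $\sigma$, (P1) gives $\mathbb E\exp(\|A_\sigma\|_F^2/4)\le2^{T/2}$. Also $\mathbb E[\mathbf 1\{W=\sigma\}/\omega_\sigma]\le1$. Sum each of these bounds over the $s^T$ sequences and apply Jensen's inequality:
$$\mathbb E\|A_W\|_F^2\le2T+4T\log s,\qquad\mathbb E\log(1/\omega_W)\le T\log s .$$

Let $\hat a_i=\mathbb E[a_i\mid\mathcal H]$. For $i\ne j$, conditional independence gives $\mathbb E\langle\hat a_i,\hat a_j\rangle=\mathbb E\langle a_i,a_j\rangle=0$. Hence
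$$\mathbb E\Big\|\sum_i\hat a_i\Big\|^2=\mathbb E\sum_i\|\hat a_i\|^2\le6T\log2s .$$

Put $u=\Gamma^{1/2}\hat x/\|\hat x\|_\Gamma$, with $0/0=0$. This vector is determined by $\mathcal H$. Adding the conditional variance gives
$$\mathbb E\Big\langle\sum_ia_i,u\Big\rangle^2\le s+6T\log2s\le7s\theta/C_1 .$$
For large $C_1$, we thus have $|\langle\sum_ia_i,u\rangle|\le\sqrt{s\theta}/8$ with probability at least $0.9$. A maximum is at least the average, so on this event
$$\psi(\hat x)\ge\frac2{\sqrt{s\theta}}\Big\langle\sum_ia_i,u\Big\rangle\|\hat x\|_\Gamma\ge-\frac14\|\hat x\|_\Gamma .$$
Averaging over the seed finishes the proof. ∎

### A.8 Proof of Lemma 7

Let $A$ be standard Gaussian on the space of $s\times r$ matrices with $\sum_ia_i=0$, and put $b_i=a_i/(3\sqrt r)$. By Gaussian concentration, all $b_i$ lie in $\mathbb B^r$ with probability at least $1-se^{-2r}\ge1/2$. For some $\sigma$, this event and $W=\sigma$ hold together with probability at least $s^{-T}/2\ge(2s)^{-T}$.

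Let $(\hat y,\hat z)$ be the output of the $\sigma$-run. Condition on $Y_\sigma$ and on the $s$ further numbers $\langle a_i,\hat z\rangle$. For some values of these data, the event above still has conditional probability at least $(2s)^{-T}$. Fix these values, and let $\mathcal K$ be the set of matrices in the event that agree with them.

As in (P1), the conditional law is standard Gaussian on an affine subspace of dimension
$$D\ge(s-1)r-T-s\ge sr/4 .$$
In that subspace, $\mathcal K$ has volume at least $(2\pi)^{D/2}(2s)^{-T}\ge1$. Let $\mathcal K_i$ be the set of $i$th rows of matrices in $\mathcal K$. By (F3),
$$cD\le w(\mathcal K)\le\sum_iw(\mathcal K_i)=w\Big(\sum_i\mathcal K_i\Big)\le\sqrt r\sup_{a_i\in\mathcal K_i}\Big\|\sum_ia_i\Big\| .$$
We can therefore choose rows $a_i\in\mathcal K_i$, possibly from different matrices, such that $\bar b=\frac1s\sum_ib_i$ has norm at least a universal constant $\sqrt2c_2$.

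By (P2), the algorithm has the same run on this new matrix. The numbers $\langle a_i,\hat z\rangle$ are unchanged, so they still sum to zero. Hence $F_b(\hat y,\hat z)\ge\langle\bar b,\hat z\rangle=0$.

Now take $z=-\bar b/(\sqrt2\|\bar b\|)$ and $y_i=-\langle b_i,z\rangle/\sqrt s$. Then $\|y\|^2+\|z\|^2\le1$, and every piece of $F_b(y,z)$ equals $\langle\bar b,z\rangle\le-c_2$. ∎

## B Proofs of the Main Theorems

### B.1 Upper Bounds in Theorem 1

Take $K=k+1$. Then $\lambda_K\le K\varepsilon^2$ and $N=O(k\ell)$. It suffices to reach error $O(\varepsilon)$ and then rescale $\varepsilon$.

*Hidden, deterministic.* Lemmas 2 and 3 give error $\varepsilon$ with $O(kd\ell^2)$ queries.

*Known.* Let $P_n$ project onto the leading $n$ eigenvectors. Then $|f(x)-f(P_nx)|\le\varepsilon$ on $X$, and truncating the spectrum leaves $k,p,n$ unchanged. Minimize $f$ over $P_nX$ and lift the result to any preimage in $X$. The total error is at most $3\varepsilon$. Bisection uses $O(kn\ell^2)$ queries. By Lemma 4, ellipsoidal sampling uses $O(N(k+q))=O(kp\ell^2)$.

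*Hidden, randomized.* If $\rho<216$, use the deterministic algorithm. Otherwise take $q=\lceil4m+216^2d/\rho^2\rceil$ in Lemma 5. The function $y\mapsto f(6Sy)/216$ belongs to $\mathcal F(\tilde\Sigma)$. Minimize it over $\mathbb B^q$ by Lemmas 2 and 3, using $O(kq\ell^2)$ queries, and output $\hat x=6S\hat y$. On the event of Lemma 5,
$$f(\hat x)\le f(Sy_\star)+216\varepsilon\le f(x_\star)+222\varepsilon,\qquad\|\hat x\|\le108(1+\sqrt{d/q})\le\rho .$$

### B.2 Lower Bounds in Theorem 1

Take $\Sigma$ diagonal. The functions $\pm x_1$ show that at least one query is necessary, so we may ignore cases where the claimed bound is $O(1)$. We also use that $\mathcal F(\Sigma')$ lies in the hidden class whenever $\lambda_j(\Sigma')\le\lambda_j$ for all $j$.

In the randomized cases, evaluate $k,p,n,m$ at $\delta=12\varepsilon$. With $\psi$ from Lemma 6, let
$$f=2\varepsilon\psi+\tfrac\varepsilon2\|\cdot\|_\Gamma .$$
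A query to $f$ is equivalent to a query to $\psi$. Within the budget of Lemma 6, with probability at least $0.8$,
$$f\in\mathcal F(128s\varepsilon^2\Pi+\varepsilon^2\Gamma/2),\qquad\min_{\mathbb B^d}f\le-3\varepsilon/2,\qquad f(\hat x)\ge0. \tag{8}$$
If the class in (8) lies in the model's class, this contradicts success with probability $2/3$. The complexity then exceeds $s\theta/(C_1\log2s)$.

*Known, randomized.* For $j\le n$, let $s_j=\min\{j,\lambda_j/\delta^2\}\ge1$. For $j\ge4C_1$, take $\Gamma$ to be the projector onto the first $j$ coordinates and $s=\lceil s_j/(4C_1)\rceil\le s_j$. The matrix in (8) is at most $129s\varepsilon^2\Gamma\preceq\Sigma$. Hence $T\ge cjs_j/\ell$, and this bound is trivial for smaller $j$. It remains to note that
$$\max_{j\le n}js_j\ge\frac{\sum_{j\le n}s_j}{1+\log n}\ge\frac{kp}{2(1+\log n)},\qquad 1+\log n=O(\ell).$$

*Hidden, randomized.* Put $s=\lceil k/(4C_1)\rceil$. To prove the bound $km$, we may assume $m\ge4C_1$. Take
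$$\Gamma=\operatorname{diag}\big(\min\{1,\lambda_{j+s}/\varepsilon^2\}\big)_{j\le d}.$$
Then $\theta\ge m-s\ge m/2\ge C_1s$. The first $s$ eigenvalues of the matrix in (8) are at most $129s\varepsilon^2\le\lambda_s$. By Weyl's inequality, its $(j+s)$th eigenvalue is at most $\lambda_{j+s}$. Thus $T\ge ckm/\ell$.

The term $kd/\rho^2$ needs a separate argument only when $d/\rho^2\ge\max\{m,4C_1\}$. Then take $\Gamma=\rho^{-2}I$ and $f=2\varepsilon\psi$. On the event of Lemma 6, $f\in\mathcal F(64s\varepsilon^2\Pi)$ lies in the hidden class and $\min_{\mathbb B^d}f\le-2\varepsilon$. Yet $f(\hat x)\ge-\varepsilon/2$ whenever $\|\hat x\|\le\rho$. Hence $T\ge ckd/(\rho^2\ell)$.

*Deterministic.* Evaluate $k$ and $n$ at $\delta=C\varepsilon$, where $C\ge\max\{2,3/c_2\}$. Put $n'=n$ in the known model and $n'=d$ in the hidden model.

If $k<8$, answer every query with zero. When $T\le n'-2$, some unit vector $v$ supported on the first $n'$ coordinates is orthogonal to all queries and to the output. The algorithm then fails on $2\varepsilon\langle v,\cdot\rangle$. So $T\ge\max\{1,n'-1\}\ge kn'/16$.

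If $k\ge8$, apply Lemma 7 on the first $n'$ coordinates with $s=\lfloor k/2\rfloor$ and $r=n'-s$, and let $f=(2\varepsilon/c_2)F_b$. Each piece of $F_b$ has a $y$-gradient of norm at most $\sqrt s$ and a $z$-gradient of norm at most $1$. Hence $f$ belongs to both
$$\mathcal F\big(\delta^2\operatorname{diag}(sI_s,I_r,0)\big)\qquad\text{and}\qquad\mathcal F(s\delta^2\Pi),$$
where $\Pi$ projects onto the span of the $s$ gradients. In the known model the first class lies in $\mathcal F(\Sigma)$. In the hidden model the second lies in the hidden class. Therefore $T\ge sr/(8\log2s)\ge ckn'/\ell$. ∎

Each hard function can be replaced by $\max\{f,-3\varepsilon/2\}$, or by $\max\{f,-2\varepsilon\}$ in the case $\Gamma=\rho^{-2}I$. The lower bounds therefore also hold when $f$ is promised to have a global minimizer in the unit ball.

### B.3 Proof of Theorem 2

A run of either hidden-model algorithm is specified by at most six numbers $\hat L,\hat D,\hat\varepsilon,K,q,\bar d$. It is applied to $x\mapsto f(x_0+\hat Dx)/(\hat L\hat D)$. In the constrained case its domain is $\mathbb B^d\cap(X-x_0)/\hat D$.

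Let $\hat\varepsilon$ be a power of two within a factor two of $\varepsilon/C$. Round each of
$$L,\quad D,\quad k(\hat\varepsilon)+1,\quad 4m(\hat\varepsilon),\quad d^*$$
up to a power of two to obtain $\hat L,\hat D,K,q,\bar d$. The hypotheses of Lemmas 2, 3 and 5 hold for these values. By Appendix B.1 and the scaling bounds in Section 2.1, this run reaches error $\varepsilon LD$ with $O(km\ell^2)$ or $O(kd\ell^2)$ queries, respectively.

Index all runs by their exponents $\mathbf i\in\mathbb Z^6$, and give them weights
$$\beta_{\mathbf i}=\prod_{j=1}^6\frac1{3(1+|i_j|)^2},\qquad\sum_{\mathbf i}\beta_{\mathbf i}\le1 .$$
In stage $t$, continue each run until it has finished or made $\lfloor2^t\beta_{\mathbf i}\rfloor$ queries. At most $2^t$ queries have been made by the end of that stage. For the run identified above, $1/\beta_{\mathbf i}$ is polynomial in $\ell$, $|\log L|$ and $|\log D|$.

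Keep the best queried point, restricted to $X$ in the constrained case. Since the values are exact, this point is at least as good as that run's output. ∎
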